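# Near-Optimal Ensemble Sampling in Nonlinear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an ensemble sampling framework for nonlinear bandits with a fixed arm set, and analyze it for generalized linear and neural reward models. In a generalized linear bandit with $K$ arms in dimension $d$, our anytime algorithm GLM-SES has high-probability regret
$$\widetilde{\mathcal O}\Big(\sqrt{\dot\mu_*\,d\,T\min\{d,\log K\}}+d^2\Big)$$
after $T$ rounds, where $\dot\mu_*$ is the reward variance of the best arm. For a fixed link function this is $\widetilde{\mathcal O}(d\sqrt T)$ on every compact arm set, which is minimax optimal up to logarithms. The previous bound for ensemble sampling, due to Sun, Wang and Xu, is $\widetilde{\mathcal O}(d^{3/2}\sqrt T+d^4)$. GLM-SES computes no experimental design and accesses the arms only by linear maximization. In neural bandits with effective dimension $\widetilde d$, the same framework lowers their bound from $\widetilde{\mathcal O}(\widetilde d^{3/2}\sqrt T)$ to $\widetilde{\mathcal O}(\sqrt{\widetilde dT})$. The analysis shows that an ensemble reproduces Gaussian widths up to constant factors, even when its own perturbations select the data.

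## 1 Introduction

In a contextual bandit, an agent repeatedly chooses an arm described by a feature vector and observes a noisy reward. When the mean reward is nonlinear in the features, generalized linear models (GLMs) and neural networks are the usual choices. Maximizing a confidence bound for such models can be much harder than fitting a model and acting greedily on it.

Ensemble sampling (Lu and Van Roy, 2017) uses only these last two operations. It keeps several models, each trained with its own stored perturbations, and follows a randomly chosen one. Sun, Wang and Xu (2025) analyzed it in nonlinear bandits. Their main theorem gives regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T+d^4)$ for the algorithm GLM-ES, which begins with a G-optimal warm-up. They also prove $\widetilde{\mathcal O}(\widetilde d^{3/2}\sqrt T)$ for Neural-ES, and ask whether ensemble sampling can reach $\widetilde{\mathcal O}(\widetilde d\sqrt T)$.

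Three effects separate their GLM bound from the optimal rate. The arms depend on the reward noise, so the perturbations are inflated by $\sqrt d$. The arms also depend on the stored perturbations, which costs another $\sqrt d$ when $K$ is small. Finally, linearizing heavily perturbed models requires a long warm-up. In this work we address all three, through changes to the algorithm and a new analysis of the ensemble.

Write $\ell=\min\{d,\log(2K)\}$. Our contributions are the following.

- We introduce simulated-label ensemble sampling (SES). Members are trained on perturbed predictions of the previous epoch's model, and real rewards are used to fit the next such model. Each chosen arm is repeated for a block of rounds, which replaces the optimal-design warm-up.
- We prove that GLM-SES has regret $\widetilde{\mathcal O}(\sqrt{\dot\mu_*d\ell T}+d^2)$ at all horizons simultaneously. The assumptions are weaker than those of Sun et al. and cover logistic and Poisson rewards.
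- We prove that Neural-SES has regret $\widetilde{\mathcal O}(\sqrt{\widetilde dT})$ with $\widetilde{\mathcal O}(\widetilde d)$ models. This goes below the rate in their open question.
- We show that the ensemble average of any fixed nonnegative sublinear function stays within constant factors of its Gaussian expectation (Lemma A.1).

The table compares rates, omitting logarithms and link-dependent constants other than $\dot\mu_*$.

| Algorithm | Rewards | Regret |
|---|---|---|
| Refreshed ensemble sampling (Hwang and Oh, 2026) | linear | $d\sqrt{\ell T}$ |
| Staged Gaussian sampling (Gopalan, 2027) | linear | $d\sqrt T$ in expectation |
| GLM-TSL (Kveton et al., 2020) | GLM | $d\sqrt{T\log K}$ plus warm-up |
| GLM-ES (Sun et al., 2025) | GLM | $d^{3/2}\sqrt T+d^4$ |
| Thompson sampling (Perneczky et al., 2026) | GLM | $d^{3/2}\sqrt{\dot\mu_*T}+d^3$ |
| **GLM-SES (Theorem 5.2)** | GLM | $\sqrt{\dot\mu_*d\ell T}+d^2$ |
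| Neural-ES (Sun et al., 2025) | neural | $\widetilde d^{3/2}\sqrt T$ |
| Neural-TS (Zhang et al., 2021) | neural | $\widetilde d\sqrt T$ |
| **Neural-SES (Theorem 5.6)** | neural | $\sqrt{\widetilde dT}$ |

## 2 Related Work

**Randomized Exploration.** Frequentist guarantees for linear ensemble sampling were developed by Janz et al. (2024a), Lee and Oh (2024) and Janz et al. (2026). The last work embeds the perturbations in Brownian motions, and the first step of our Appendix B.1 is a discrete-time relative of that idea. Hwang and Oh (2026) obtain a finite-arm rate by repeatedly resampling the ensemble, and they allow changing arm sets.

Our epoch structure follows Gopalan (2027), who attains the minimax rate in linear bandits by freezing the sampling mean over doubling stages and comparing the estimation error with a Gaussian. Both ideas are used here. His algorithm draws a fresh, exactly Gaussian parameter in every round. Our members are nonlinear estimators whose perturbations persist through the epoch, so the design can adapt to them. Our recursion for estimated gaps is in the style of Simchi-Levi and Xu (2022).

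**Generalized Linear Bandits.** Optimistic algorithms attain the leading term $d\sqrt{\dot\mu_*T}$ in logistic bandits, and this is locally minimax optimal (Abeille et al., 2021). With finitely many arms, elimination methods attain square-root dependence on $d$ (Li et al., 2017; Mason et al., 2022). The rate $d\sqrt T$ is also available through a tilted posterior (Zhang, 2022) or through randomized scores that are nonlinear in the arm (Yi and Oh, 2025).

The optimal statistical rates are therefore known. Our contribution is to reach them by acting greedily on perturbed maximum likelihood estimates. We scale perturbations by the local reward variance, as Janz et al. (2024b) do.

**Neural Bandits.** We use the neural tangent kernel (NTK) setting of Zhou et al. (2020) and Zhang et al. (2021). Kassraie and Krause (2022) obtain square-root dependence on the information gain with explicit confidence bounds. Committing to one member for an episode comes from Osband et al. (2016). The random prior functions in Section 4.3 come from Osband et al. (2018) and He et al. (2020).

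## 3 Problem Setting

The arm set $\mathcal X$ is a fixed compact subset of the unit ball of $\mathbb R^d$, with $2\le K\le\infty$ elements. In round $t$ the agent pulls $X_t\in\mathcal X$ and observes $Y_t=h(X_t)+\eta_t$. Assumptions on the noise $\eta_t$ hold conditionally on $X_t$ and the history, including the agent's private random draws. The regret is
$$R(T)=\sum_{t=1}^T\big(h(X^*)-h(X_t)\big),\qquad X^*\in\arg\max_{x\in\mathcal X}h(x).$$

**Notations.** We write $\|v\|_A^2=v^\top Av$ and $a_+=\max\{a,0\}$. The symbol $\preceq$ is the positive semidefinite order, and $G$ is a standard Gaussian vector. For numbers indexed by $m$ ensemble members,
$$\operatorname{avg}a^j=\frac1m\sum_{j=1}^m a^j,\qquad \operatorname{rms}a^j=\Big(\frac1m\sum_{j=1}^m(a^j)^2\Big)^{1/2}.$$
The letters $C,c$ denote positive universal constants that may change between occurrences. Ties are broken by a fixed measurable rule.

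## 4 Simulated-Label Ensemble Sampling for Nonlinear Contextual Bandits

### 4.1 Unified Algorithm Framework

Time is divided into epochs, and epoch $i$ consists of $n_i$ blocks of $b_i$ rounds. Within an epoch, the indices $k,s$ count blocks. Each epoch has a *reference model*, which supplies a predicted mean $\bar h(x)$ and variance $\bar v(x)$.

**Algorithm 1 (SES).** For epochs $i=1,2,\dots$:

1. Create $m_i$ members with empty data sets. Give member $j$ an independent standard Gaussian vector $\xi_0^j$.
2. For $k=1,\dots,n_i$:
   - Draw $j_k$ uniformly from $\{1,\dots,m_i\}$, and let $X_k$ maximize the score of member $j_k$.
   - Pull $X_k$ for $b_i$ rounds and store the average reward $\bar Y_k$.
   - For each $j$, draw $\xi_k^j\sim\mathcal N(0,1)$, add $(X_k,y_k^j)$ to the data of member $j$, and refit it, where
   $$y_k^j=\bar h(X_k)+\sigma_i\sqrt{\bar v(X_k)/b_i}\;\xi_k^j .$$
3. Fit the next reference model to $\{(X_k,\bar Y_k)\}_{k\le n_i}$.

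**Remark 4.1.** As in the doubling version of GLM-ES, perturbations are stored for a whole epoch and one uniformly drawn member chooses each arm. The main changes are the simulated labels and the blocks. Simulated labels make the arms of an epoch independent of that epoch's reward noise. Blocks give every pulled arm small leverage, which is what linearization requires.

### 4.2 Generalized Linear Model (GLM-SES)

**Assumption 4.2 (Exponential family).** The reward of arm $x$ has density $\exp(y\,x^\top\theta^*-B(x^\top\theta^*))$ with respect to a base measure. The log-partition function $B:\mathbb R\to\mathbb R$ is known, and $\|\theta^*\|_2\le S$ for a known $S\ge1$.

Thus $h(x)=\mu(x^\top\theta^*)$ with link $\mu=\dot B$.

**Algorithm Design.** The reference model is a vector $\bar\theta_i$, with $\bar\theta_1=0$. It predicts $\bar h(x)=\mu(x^\top\bar\theta_i)$ and $\bar v(x)=\dot\mu(x^\top\bar\theta_i)$. After $k$ blocks, member $j$ has score $x^\top\theta_k^j$, where
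$$\theta_k^j=\arg\min_\theta\ \frac\lambda2\|\theta-\bar\theta_i\|_2^2-\sigma_i\sqrt\lambda\,\theta^\top\xi_0^j+b_i\sum_{s\le k}\big[B(X_s^\top\theta)-y_s^jX_s^\top\theta\big].\tag{1}$$
The next reference is the regularized maximum likelihood estimate
$$\bar\theta_{i+1}=\arg\min_\theta\ \frac\lambda2\|\theta\|_2^2+b_i\sum_{s\le n_i}\big[B(X_s^\top\theta)-\bar Y_sX_s^\top\theta\big].\tag{2}$$

### 4.3 Neural Contextual Bandit (Neural-SES)

Let $f(x;\theta)$ be the fully connected ReLU network of width $N$ and depth $L$ from Zhou et al. (2020), with their symmetric Gaussian initialization $\theta_0$. Sun et al. use the same network. *Training* on pairs $(X_s,y_s)$ means running $J$ gradient steps of size $\eta_{\rm gd}$, starting at $\theta_0$, on
$$\tfrac12\sum_s(f(X_s;\theta)-y_s)^2+\tfrac12\lambda N\|\theta-\theta_0\|_2^2.$$
Put $\psi(x)=\nabla_\theta f(x;\theta_0)/\sqrt N$.

**Algorithm Design.** Take $b_i=1$ and $\bar v\equiv1$. The first reference is $\bar h=0$. Each later reference is a network trained on the preceding epoch's real rewards. Member $j$ has the fixed prior function
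$$P^j(x)=\bar h(x)+\sigma_i\psi(x)^\top\xi_0^j/\sqrt\lambda.$$
Its score is $P^j(x)+f(x;\theta_k^j)$, where $\theta_k^j$ is trained on $\{(X_s,\,y_s^j-P^j(X_s))\}_{s\le k}$.

## 5 Theoretical Analysis

### 5.1 Regret Bound of GLM-SES

**Assumption 5.1 (Link function).** We have $\dot\mu>0$ and $|\ddot\mu|\le M\dot\mu$ on $\mathbb R$, for a known $M\ge1$. On $[-S,S]$ we have $\dot\mu_{\min}\le\dot\mu\le\dot\mu_{\max}$, for known $0<\dot\mu_{\min}\le1\le\dot\mu_{\max}$.

Sun et al. impose the last bounds on all of $\mathbb R$, which excludes the logistic and Poisson links. Let $\kappa=\dot\mu_{\max}/\dot\mu_{\min}$ and $\dot\mu_*=\dot\mu(X^{*\top}\theta^*)$. The following theorem is proved in Appendix A.

**Theorem 5.2 (Regret Bound for GLM-SES).** There are universal constants $C_0,C_1,C$ with the following property. Suppose Assumptions 4.2 and 5.1 hold, and fix $\delta\in(0,1)$. Set $\Lambda_i=C_0\log(2d\kappa MS/\delta)+i$ and $\lambda=S^{-2}$, and let
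$$\sigma_i=C_1MS\Lambda_i,\qquad m_i=\lceil d\ell\Lambda_i^6\rceil,\qquad n_i=2^i\lceil d\Lambda_0^2\rceil,\qquad b_i=\Big\lceil\frac{dM^2\sigma_i^2\Lambda_i^3}{\dot\mu_{\min}}\Big\rceil.$$
Then, with probability at least $1-\delta$, for all $T\ge1$,
$$R(T)\le C\,MS\,\mathcal L^{3/2}\sqrt{\dot\mu_*\,d\,\ell\,T}+C\,\kappa M^4S^3\,\mathcal L^7d^2,$$
where $\mathcal L=\log(2d\kappa MST/\delta)$.

**Remark 5.3 (Optimality).** Fix the link and $S$. Since $R(T)=\mathcal O(T)$ and $\min\{T,d^2\}\le d\sqrt T$, the theorem gives $R(T)=\widetilde{\mathcal O}(d\sqrt T)$ for all $K$ and $T$. Up to logarithms, its leading term matches three lower bounds:

- $\Omega(d\sqrt T)$ for $K=2^d$ (Lattimore and Szepesvári, 2020, Theorem 24.1);
- $\Omega(\sqrt{dT})$ for $K=d$ (ibid., Theorem 15.2);
- $\Omega(d\sqrt{\dot\mu_*T})$ for logistic bandits (Abeille et al., 2021), where we lose a further factor $S$ if $S$ varies.

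We do not claim that the additive $d^2$ is optimal for small $K$.

**Remark 5.4 (Cost).** GLM-SES makes one linear maximization per block. It stores $\widetilde{\mathcal O}(d)$ models when $K$ is polynomial in $d$ and $T$. In the worst case it stores $\widetilde{\mathcal O}(d^2)$, which is more than GLM-ES. However, it makes only $m_i/b_i=\mathcal O(\ell\Lambda_i)$ fits per round on average, against order $d\log T$ for GLM-ES when $K\ge d$.

### 5.2 Regret Bound of Neural-SES

Let $K<\infty$, let $\mathbf H$ be the NTK matrix of the arms, and let $\mathbf h=(h(x))_{x\in\mathcal X}$. Define
$$\widetilde d=\frac{\log\det(I+T\mathbf H/\lambda)}{\log(1+TK/\lambda)},\qquad \beta_{\mathbf H}=\max\{1,\max_x\mathbf H_{xx}\}.$$

**Assumption 5.5.** The means lie in $[0,1]$, and the noise is conditionally $\nu$-sub-Gaussian with $\nu\ge1$. Every arm satisfies $[x]_j=[x]_{j+d/2}$. Moreover, $\mathbf H\succeq\lambda_0I$ with $\lambda_0>0$, and $\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}\le S$ for a known $S$.

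The next theorem is proved in Appendix C.

**Theorem 5.6 (Regret Bound for Neural-SES).** There are universal constants $C_0,C_1,C$ with the following property. Suppose Assumption 5.5 holds, and fix $T$, $\lambda\ge1$ and $\delta\in(0,1)$. Put
$$\Lambda=C_0\log(2KT\beta_{\mathbf H}/\delta),\qquad\gamma=3\widetilde d\log(1+TK/\lambda)+\Lambda,$$
and use
$$\sigma_i=\sigma=C_1(\nu\Lambda+\sqrt\lambda S),\qquad m_i=\lceil\gamma\Lambda^6\rceil,\qquad n_i=2^i\lceil\gamma\Lambda\rceil,\qquad \eta_{\rm gd}=\frac1{N(\lambda+3T\beta_{\mathbf H})}.$$
If $N$ and $J$ exceed a fixed polynomial in $T,K,L,\lambda,\lambda_0^{-1},\beta_{\mathbf H},\sigma$, then with probability at least $1-\delta$,
$$R(T)\le C\sigma\sqrt{\gamma\Lambda T}=\widetilde{\mathcal O}\Big((\nu+\sqrt\lambda S)\sqrt{(1+\widetilde d)\,T}\Big).$$

**Remark 5.7.** Neural-ES uses order $K\log T$ models, pulls every arm once, and assumes a coverage condition. Theorem 5.6 needs none of these. It is a fixed-horizon result because the width depends on $T$.

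## 6 Conclusion

Ensemble sampling with simulated labels attains near-optimal regret in generalized linear bandits, and square-root dependence on the effective dimension in neural bandits. The results concern fixed arm sets and the modified algorithm. They do not settle the best rate of the original GLM-ES. We have not optimized the logarithmic factors or evaluated the algorithms empirically.

## Appendix A. Proof of Regret Bound of GLM-SES

Section A.1 describes one epoch in a form that covers both reward models. Section A.2 states the technical lemmas, which are proved in Appendix B. Section A.3 proves Theorem 5.2.

### A.1 Preliminary Analysis

**Gauges.** A *gauge* is a convex, positively homogeneous function $\varphi:\mathbb R^p\to[0,\infty)$. Gauges are subadditive. For $A\succ0$, let $\omega_\varphi(A)=\mathbb E\varphi(A^{-1/2}G)$. We use three facts.

- **(G1)** For $s\ge1$, $\mathbb E\varphi(\Sigma^{1/2}G)^s$ is nondecreasing in $\Sigma\succeq0$, by Jensen's inequality. In particular, $A'\succeq aA$ implies $\omega_\varphi(A')\le a^{-1/2}\omega_\varphi(A)$.
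- **(G2)** $\varphi(v)\le\sqrt{2\pi}\,\omega_\varphi(A)\|v\|_A$. This follows from (G1) with $\Sigma=vv^\top/\|v\|_A^2\preceq A^{-1}$.
- **(G3)** By (G2), $\varphi(A^{-1/2}\,\cdot)$ is $\sqrt{2\pi}\,\omega_\varphi(A)$-Lipschitz. The Gaussian Poincaré and concentration inequalities therefore bound the $L^2$ norm of $\varphi(A^{-1/2}G)$ by $3\omega_\varphi(A)$, and its $L^s$ norm by $C\sqrt s\,\omega_\varphi(A)$.

**One epoch.** Condition on the history before an epoch. We are given a compact set $\mathcal X\subset\mathbb R^p$ of $K$ arms, positive weights $w(x)$, and a continuous reference score $\bar f$ with maximizer $\bar x$. The reference gap is $\bar g(x)=\bar f(\bar x)-\bar f(x)$. With $w_s=w(X_s)$, define for $0\le k\le n$
$$H_k=\lambda I+\sum_{s\le k}w_sX_sX_s^\top,\qquad W_k^j=\sqrt\lambda\,\xi_0^j+\sum_{s\le k}\sqrt{w_s}\,\xi_s^jX_s,\qquad U_k^j=H_k^{-1}W_k^j,$$
$$r_k(x)=\|x\|_{H_k^{-1}},\qquad z_k^j=\sup_{x\in\mathcal X}\frac{|x^\top U_k^j|}{r_k(x)}\qquad(0/0=0).$$

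After $k$ blocks, member $j$ has score $\bar f(x)+x^\top\Delta_k^j$, where
$$\Delta_k^j=\sigma U_k^j+\rho_k^j .$$
The remainder $\rho_k^j$ is a function of the epoch's random draws up to block $k$. The member's greedy arm is $x_k^j$, and $X_{k+1}=x_k^{j_{k+1}}$.

Let $\Lambda\ge1$ and $\gamma\ge\Lambda$ be deterministic numbers such that, for every arm sequence,
$$e^\Lambda\ge\max\Big\{2p,\ m,\ n,\ 1+\frac n\lambda\sup_xw(x)\|x\|_2^2\Big\},\qquad\gamma\ge\log\det(H_n/\lambda).\tag{3}$$
Thus $\lambda I\preceq H_k\preceq\lambda e^\Lambda I$. Put
$$\ell=\min\{p,\log(2K)\},\qquad D=\min\{\gamma\Lambda^2\log(2K),\ p^2\Lambda\}\ \ge\Lambda.$$
We assume that, for a sufficiently small universal $c_0\in(0,1)$,
$$m\ge D\Lambda^2/c_0,\qquad n\ge\gamma/c_0.\tag{4}$$

### A.2 Technical Lemmas

The first lemma says that the ensemble cannot overfit a fixed gauge.

**Lemma A.1 (Ensemble widths).** Fix a gauge $\varphi$ and $y\ge D$. If $m\ge C\Lambda^2y$, then with probability at least $1-e^{-y}$, for all $k\le n$,
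$$c\,\omega_\varphi(H_k)\le\operatorname{avg}\varphi(U_k^j)\le\operatorname{rms}\varphi(U_k^j)\le C\omega_\varphi(H_k).$$

**Lemma A.2 (Concentration and optimism).** There is a universal $q\in(0,1/2)$ such that, with probability at least $1-3e^{-\Lambda}$, the following hold for all $k\le n$.

- (a) $\operatorname{rms}z_k^j\le C\sqrt\ell$.
- (b) At least $2qm$ members satisfy $\bar x^\top U_k^j\ge c\,r_k(\bar x)$.
- (c) If $\|u\|_{H_k}\le1$, then $\sum_j(|u^\top W_k^j|-C\sqrt\Lambda)_+^2\le Cp\Lambda$. In particular, $\max_j\|U_k^j\|_{H_k}\le C\sqrt{p\Lambda}$.

The next lemma shows that an epoch has small regret against its reference, and that it collects an informative design.

**Lemma A.3 (One epoch).** Fix $\tau>0$ and positive lower bounds $w_{\min}\le\inf_xw(x)$ and $w_\tau\le\inf\{w(x):\bar g(x)\le\tau\}$. Define
$$\alpha=\sigma\sqrt{\frac{\ell\gamma}{nw_\tau}},\qquad\varphi_\alpha(v)=\sup_{x\in\mathcal X}\frac{|x^\top v|}{\bar g(x)+\alpha}.$$
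Consider the following conditions, required for all $k<n$.

- (H1) $\operatorname{avg}\|\rho_k^j\|_{H_k}\le c_0\sigma$ and $\operatorname{rms}\|\rho_k^j\|_{H_k}\le\sigma\sqrt\ell$.
- (H2) Either $\sup_x\bar g(x)\le\tau$, or $3\max_j\|\Delta_k^j\|_{H_k}\le\tau\sqrt{w_{\min}}$.

Outside an event of probability $Ce^{-\Lambda}$, these conditions imply
$$\#\{k:\bar g(X_k)>\tau\}\le C\gamma,\qquad\sum_{k\le n}\min\{\bar g(X_k),\tau\}\le C(n\alpha+\tau\gamma),\qquad\omega_{\varphi_\alpha}(H_n)\le\frac C\sigma.$$

The last inequality controls the next reference through the following two lemmas.

**Lemma A.4 (Reward noise).** Let $\zeta_1,\dots,\zeta_n$, with $n\le e^\Lambda$, be martingale differences whose conditional laws satisfy $\mathbb Ee^{\pm\sqrt\Lambda\zeta_s}\le e^\Lambda$. Let $u_s$ be deterministic vectors with $\sum_su_su_s^\top\preceq A^{-1}$. For each fixed gauge $\varphi$, with probability at least $1-e^{-\Lambda}$,
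$$\varphi\Big(\sum_s\zeta_su_s\Big)\le C\Lambda\,\omega_\varphi(A).$$

**Lemma A.5 (Linearization).** Fix $\theta_\circ$ and arms $X_s$. Let $w_s=b\dot\mu(X_s^\top\theta_\circ)\ge w_{\min}$ and $H=\lambda I+\sum_sw_sX_sX_s^\top$. Define $|v|_4=(\sum_sw_s(X_s^\top v)^4)^{1/4}$. Suppose that
$$\lambda\Delta+b\sum_s\big[\mu(X_s^\top(\theta_\circ+\Delta))-\mu(X_s^\top\theta_\circ)\big]X_s=Hv\tag{5}$$
and $16M\|v\|_H\le\sqrt{w_{\min}}$. Then $\|\Delta\|_H\le2\|v\|_H$ and $\|\Delta-v\|_H\le4M|v|_4^2$.

The final lemma connects consecutive epochs. The *gap* of a score $f$ is the function $\max f-f$.

**Lemma A.6 (Gap recursion).** Let scores $f^*$ and $\bar f_i$ have gaps $g$ and $\bar g_i$. Suppose that, pointwise,
$$|\bar g_{i_0}-g|\le g/2+a_{i_0},\qquad|\bar f_{i+1}-f^*|\le(\bar g_i+\alpha_i)/20\quad(i_0\le i<I),$$
with $a_{i_0},\alpha_i\ge0$. Define $a_{i+1}=(a_i+\alpha_i)/10$. Then $|\bar g_i-g|\le g/2+a_i$ for $i_0\le i\le I$, so $g\le2\bar g_i+2a_i$. If positive numbers $T_i$ satisfy $T_{i+1}\le3T_i$, then
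$$\sum_{i=i_0}^IT_ia_i\le2T_{i_0}a_{i_0}+\sum_{i=i_0}^IT_i\alpha_i.$$

### A.3 Regret Analysis

*Proof of Theorem 5.2.* We choose $C_1\ge1$ first and then take $C_0$ large. Until Step 4, the constants $C$ do not depend on them.

We show by induction that, for $i\ge2$,
$$\sup_{x\in\mathcal X}|x^\top(\bar\theta_i-\theta^*)|\le1/M.\tag{6}$$
Condition on a history before epoch $i$, assuming (6) if $i\ge2$, and drop the index $i$. The events used below fail with total probability at most $Ce^{-\Lambda_i}$. These probabilities sum over $i$ to at most $\delta$.

Use Section A.1 with
$$p=d,\qquad\bar f(x)=x^\top\bar\theta,\qquad w(x)=b\dot\mu(x^\top\bar\theta),\qquad\gamma=d\Lambda,\qquad\Delta_k^j=\theta_k^j-\bar\theta.$$
Assumption 5.1 gives
$$e^{-M|a|}\le\dot\mu(z+a)/\dot\mu(z)\le e^{M|a|}\qquad(z,a\in\mathbb R).\tag{7}$$
Hence $w_{\min}:=b\dot\mu_{\min}/e\le w(x)\le eb\dot\mu_{\max}$. The choice of $b$ yields
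$$\sqrt{d/w_{\min}}\le\frac2{M\sigma\Lambda^{3/2}}.\tag{8}$$

The maximum in (3) is at most $CC_1^2\,2^id^2\kappa M^4S^4\Lambda^7$, which is at most $e^\Lambda$ for large $C_0$. Condition (4) follows from $D\le d\ell\Lambda^3$ and $n/\gamma\ge\Lambda_0$.

Take $\tau=1/M$. For $i=1$, take $w_\tau=b\dot\mu(0)$. For $i\ge2$, (6) shows that $\bar g(x)\le\tau$ implies $|x^\top\bar\theta-X^{*\top}\theta^*|\le2/M$. We may therefore take $w_\tau=b\dot\mu_*/e^2$.

**Step 1: the members are nearly linear.** Work on the event of Lemma A.2 and fix $k$. The first-order condition of (1) is (5) with $\theta_\circ=\bar\theta$ and $v=\sigma U^j$. By Lemma A.2(c) and (8),
$$M\sigma\|U^j\|_H/\sqrt{w_{\min}}\le C/\Lambda\le1/16.\tag{9}$$
Lemma A.5 now gives (H2), and also $\|\rho^j\|_H\le4M\sigma^2|U^j|_4^2$.

Every arm already pulled satisfies $r(X_s)^2\le1/w_{\min}$, because $H\succeq w_sX_sX_s^\top$. Thus $|U^j|_4^2\le z^j\|U^j\|_H/\sqrt{w_{\min}}$. By (9) and Lemma A.2(a),
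$$\operatorname{rms}\|\rho^j\|_H\le C\sigma\sqrt\ell/\Lambda\le\sigma\sqrt\ell.$$

For the average, put $\pi_s=w_sr(X_s)^2/d$, so that $\sum_s\pi_s\le1$. Let $Z_{sj}=|X_s^\top U^j|/r(X_s)$ and $E_{sj}=(Z_{sj}-C\sqrt\Lambda)_+$. Lemma A.2(c), with $u=H^{-1}X_s/r(X_s)$, gives $\sum_jE_{sj}^2\le Cd\Lambda$. Also $Z_{sj}^2\le C\Lambda+2z^jE_{sj}$. Therefore
$$|U^j|_4^2\le\sqrt{\frac d{w_{\min}}}\Big(\sum_s\pi_sZ_{sj}^4\Big)^{1/2}\le\sqrt{\frac d{w_{\min}}}\Big[C\Lambda+2z^j\Big(\sum_s\pi_sE_{sj}^2\Big)^{1/2}\Big].$$
By Cauchy–Schwarz, the bracket has ensemble average at most $C\Lambda+C\sqrt{\ell d\Lambda/m}\le C\Lambda$. Using (8),
$$\operatorname{avg}\|\rho^j\|_H\le C\sigma\Lambda^{-1/2}\le c_0\sigma.$$
So (H1) holds, and the conclusions of Lemma A.3 are available.

**Step 2: the next reference.** The epoch's private draws may be regarded as made at its start. They determine all of its arms. Condition on these draws, and define
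$$w_s^*=b\dot\mu(X_s^\top\theta^*)\ge w_{\min},\qquad H_*=\lambda I+\sum_{s\le n}w_s^*X_sX_s^\top,\qquad\zeta_s=\frac{b(\bar Y_s-h(X_s))}{\sqrt{w_s^*}}.$$
For a single reward with natural parameter $z$, and for $|a|\le1/M$, (7) gives
$$\log\mathbb Ee^{a\eta}=B(z+a)-B(z)-a\mu(z)\le a^2\dot\mu(z).$$
Hence $\log\mathbb Ee^{a\zeta_s}\le a^2$ for $|a|\le\sqrt{w_s^*}/M$. By (8), this range includes $\pm\sqrt\Lambda$.

The first-order condition of (2) is (5) with $\theta_\circ=\theta^*$, $\Delta=\bar\theta_{i+1}-\theta^*$ and
$$v=\sum_s\zeta_s\sqrt{w_s^*}\,H_*^{-1}X_s-\lambda H_*^{-1}\theta^*.$$
The last term has $H_*$-norm at most $\sqrt\lambda S=1$. Lemma A.4 and (G2) give $\varphi(v)\le C\Lambda\omega_\varphi(H_*)$ for each of three gauges: $\|\cdot\|_{H_*}$, the gauge $|\cdot|_4$ with weights $w_s^*$, and $\varphi_\alpha$.

The first two widths are at most $\sqrt d$ and $(3d/w_{\min})^{1/4}$, respectively. By (8), Lemma A.5 applies and gives
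$$\|\Delta-v\|_{H_*}\le CM\Lambda^2\sqrt{d/w_{\min}}\le1.$$
Using the third gauge and (G2), we obtain for every arm
$$|x^\top(\bar\theta_{i+1}-\theta^*)|\le C\Lambda\,\omega_{\varphi_\alpha}(H_*)\,(\bar g(x)+\alpha).\tag{10}$$

**Step 3: closing the induction.** Suppose $i=1$. Then $\bar g=0$ and $H_*\succeq(\dot\mu_{\min}/\dot\mu(0))H_n$. By Lemma A.3 and (G1), the right side of (10) is at most
$$C\Lambda\sqrt{\frac{\ell\gamma}{nb\dot\mu_{\min}}}\le C\Lambda\sqrt{d/w_{\min}}\le1/M.$$

Suppose $i\ge2$. Then $H_*\succeq H_n/e$ by (6) and (7). For large $C_1$, (10) becomes
$$|x^\top(\bar\theta_{i+1}-\theta^*)|\le\frac{\bar g_i(x)+\alpha_i}{20MS}.\tag{11}$$
Here $\bar g_i\le4S$ by (6), and $\alpha_i\le C\sigma\sqrt{d/w_{\min}}\le1$ by (8). This proves (6) for $i+1$.

**Step 4: summation.** Let $T_i=n_ib_i$. For large $C_0$ we have $2T_i\le T_{i+1}\le3T_i$. Let $g(x)=(X^*-x)^\top\theta^*$. By (6) and (11), Lemma A.6 applies with $f^*(x)=x^\top\theta^*$, $i_0=2$ and $a_2=2/M$.

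Any round costs at most $2S\dot\mu_{\max}$. In an epoch $i\ge2$, at most $C\gamma_i$ blocks have $\bar g_i(X_k)>1/M$. In every other block, (6) gives $g(X_k)\le3/M$. By (7), each round of such a block costs at most
$$e^3\dot\mu_*g(X_k)\le2e^3\dot\mu_*(\bar g_i(X_k)+a_i).$$
By Lemma A.3, the regret of epoch $i$ is therefore at most
$$C\dot\mu_*T_i(\alpha_i+a_i)+CS\dot\mu_{\max}b_i\gamma_i .$$

Let round $T$ lie in epoch $I$. Summing and applying Lemma A.6,
$$R(T)\le C\sum_{i=2}^I\sigma_i\sqrt{\dot\mu_*\ell\gamma_iT_i}+CS\dot\mu_{\max}\Big(T_1+\sum_{i=2}^Ib_i\gamma_i\Big).$$
We have $I\le1+\log_2T$, so $\Lambda_I\le C\mathcal L$. If $I\ge2$, then $T_I\le3T$ and $\sum_{i\le I}\sqrt{T_i}\le C\sqrt T$. The first term is thus at most $CMS\mathcal L^{3/2}\sqrt{\dot\mu_*d\ell T}$. The last parenthesis is at most $Cd^2M^4S^2\mathcal L^7/\dot\mu_{\min}$. ∎

## Appendix B. Proof of Technical Lemmas in GLM-SES

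### B.1 Proof of Lemma A.1

We first treat a fixed covariance matrix. We then build nets of design matrices and chain across their scales.

**Step 1: a fixed covariance.** Let $\mathbf W_k$ be the matrix with columns $W_k^j$, and let $\mathbf G$ be a standard Gaussian matrix of the same size. Write $\mathsf P_\Sigma F(\mathbf W)=\mathbb EF(\mathbf W+\Sigma^{1/2}\mathbf G)$.

Fix $A\succ0$, $y'>0$, and a function $F$ such that $F(A^{1/2}\,\cdot)$ is $a$-Lipschitz in Frobenius norm. We claim that, with probability at least $1-2e^{-y'}$,
$$|\mathsf P_{A-H_k}F(\mathbf W_k)-\mathsf P_AF(0)|\le a\sqrt{2y'}\quad\text{whenever }H_k\preceq A.\tag{12}$$

Given the past and $X_k$, the columns of $\mathbf W_k-\mathbf W_{k-1}$ are independent $\mathcal N(0,H_k-H_{k-1})$ vectors. So for each real $\beta$,
$$\mathbf 1\{H_k\preceq A\}\ \mathsf P_{A-H_k}[e^{\beta F}](\mathbf W_k)$$
is a nonnegative supermartingale. By Gaussian concentration, its initial mean is at most $\exp(\beta\mathsf P_AF(0)+\beta^2a^2/2)$. Ville's inequality and Jensen's inequality, with $\beta=\pm\sqrt{2y'}/a$, prove (12).

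Now fix a gauge $\chi$ and put $\bar\omega=\mathbb E\chi(A^{1/2}G)$. Apply (12) to $F_2=\operatorname{rms}\chi(W^j)$ and $F_1=\operatorname{avg}\chi(W^j)$. By (G3), both admit $a=3\bar\omega/\sqrt m$, and $\mathsf P_AF_2(0)\le3\bar\omega$.

Convexity gives $F_2\le\mathsf P_{A-H_k}F_2$. If $A-H_k\preceq A/4$, subadditivity and (G1) give $\mathsf P_{A-H_k}F_1\le F_1+\bar\omega/2$. Thus, with probability at least $1-4e^{-y'}$, whenever $\frac34A\preceq H_k\preceq A$,
$$\operatorname{rms}\chi(W_k^j)\le\big(3+5\sqrt{y'/m}\big)\bar\omega,\qquad\operatorname{avg}\chi(W_k^j)\ge\big(\tfrac12-5\sqrt{y'/m}\big)\bar\omega.\tag{13}$$

**Step 2: nets.** For $0<\epsilon\le1/2$, we construct a deterministic set $\mathcal Q_\epsilon$ of positive definite matrices with $\log|\mathcal Q_\epsilon|\le CD/\epsilon^2$. Every possible value $H$ of any $H_k$ will have some $Q\in\mathcal Q_\epsilon$ with
$$(1-\epsilon)H\preceq Q\preceq(1+\epsilon)H.\tag{14}$$

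A maximal $\epsilon\lambda$-separated subset of the possible values, in operator norm, has this property. Its size is at most $(1+2e^\Lambda/\epsilon)^{p^2}$. This handles the case $D=p^2\Lambda$.

For the other case we use leverage-score sampling, following Spielman and Srivastava (2011). Write $H=\lambda I+\sum_xc_x\hat x\hat x^\top$, where $c_x\ge0$ and the $\hat x$ are the nonzero arms scaled to unit length. Then
$$\sum_xc_x\|\hat x\|_{H^{-1}}^2=\operatorname{tr}(I-\lambda H^{-1})\le\log\det(H/\lambda)\le\gamma.$$
Let $a_x$ be the integer power of two with $\gamma\le a_x\|\hat x\|_{H^{-1}}^2<2\gamma$. It lies in $[\gamma\lambda,2\gamma\lambda e^\Lambda]$, so it takes one of at most $4\Lambda$ values.

Let $V=a_x\hat x\hat x^\top$ with probability $c_x/a_x$, and $V=0$ with the remaining probability. The last display shows that this is a valid distribution, and $\mathbb EV=H-\lambda I$. The matrix $\widetilde V=H^{-1/2}VH^{-1/2}$ satisfies $0\preceq\widetilde V\preceq2\gamma I$ and $\mathbb E\widetilde V^2\preceq2\gamma I$.

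Take $t=\lceil6\gamma\Lambda/\epsilon^2\rceil$ independent copies. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\mathbb P\Big(\Big\|\frac1t\sum_{s\le t}\widetilde V_s-\mathbb E\widetilde V\Big\|>\epsilon\Big)\le2p\exp\Big(-\frac{t\epsilon^2}{4\gamma+4\gamma\epsilon/3}\Big)<1.$$
So some matrix $\lambda I+t^{-1}\sum_sV_s$ satisfies (14). Over all $H$, there are at most $(1+4K\Lambda)^t$ matrices of this form. This gives the required size.

**Step 3: chaining.** Let $\epsilon_0\le1/7$ be a universal constant to be chosen. Put $\epsilon_l=2^{-l}\epsilon_0$ for $0\le l\le l_*:=\lceil\log_2(2p)\rceil\le3\Lambda$. For every $A\in(1-\epsilon_0)^{-1}\mathcal Q_{\epsilon_0}$, apply (13) to the following gauges:

- at level $0$, to $\|\cdot\|_{A^{-1}}$ and to $\varphi(Q^{-1}\,\cdot)$ for each $Q\in\mathcal Q_{\epsilon_0}$;
- at level $l\ge1$, to $\varphi(\pm(Q^{-1}-Q'^{-1})\,\cdot)$ for each $Q\in\mathcal Q_{\epsilon_l}$ and $Q'\in\mathcal Q_{\epsilon_{l-1}}$.

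Level $l$ involves at most $\exp(CD/\epsilon_l^2)$ applications. With $y'=C'y/\epsilon_l^2$ at that level and $C'$ large, they all hold with probability at least $1-e^{-y}$.

Fix $k$, and write $H=H_k$ and $\omega=\omega_\varphi(H)$. Choose $Q_l\in\mathcal Q_{\epsilon_l}$ satisfying (14), and let $A=Q_0/(1-\epsilon_0)$. Then $\frac34A\preceq H\preceq A$ and $\|H^{1/2}Q_l^{-1}H^{1/2}-I\|\le2\epsilon_l$.

For $E_l=Q_l^{-1}-Q_{l-1}^{-1}$, this implies $E_lAE_l\preceq48\epsilon_l^2H^{-1}$. By (G1) and (13),
$$\operatorname{rms}\varphi(\pm E_lW^j)\le C\big(\epsilon_l+\sqrt{y/m}\big)\omega.$$
For the final residual, (G2), (13) and $\epsilon_{l_*}\sqrt p\le\epsilon_0$ give
$$\operatorname{rms}\varphi\big(\pm(H^{-1}-Q_{l_*}^{-1})W^j\big)\le C\omega\epsilon_{l_*}\operatorname{rms}\|W^j\|_{A^{-1}}\le C\big(\epsilon_0+\sqrt{y/m}\big)\omega.$$
Summing over the levels,
$$\operatorname{rms}\varphi\big(\pm(U^j-Q_0^{-1}W^j)\big)\le C\big(\epsilon_0+\Lambda\sqrt{y/m}\big)\omega,\tag{15}$$
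where $C$ does not depend on $\epsilon_0$.

By (G1), the gauge $\varphi(Q_0^{-1}\,\cdot)$ has $\bar\omega\in[\omega/2,2\omega]$. Choose $\epsilon_0$ small, and then take $m/(\Lambda^2y)$ large. The right side of (15) is then at most $\omega/16$, while (13) gives
$$\operatorname{avg}\varphi(Q_0^{-1}W^j)\ge\omega/8,\qquad\operatorname{rms}\varphi(Q_0^{-1}W^j)\le8\omega.$$
Subadditivity completes the proof. ∎

### B.2 Proof of Lemma A.2

(a) For each $Q\in\mathcal Q_{1/2}$, apply Lemma A.1 to $\varphi_Q(v)=\sup_x|x^\top v|/\|x\|_{Q^{-1}}$, with $y=D+\log|\mathcal Q_{1/2}|$. Condition (4) permits this, and the total failure probability is at most $e^{-\Lambda}$.

If $Q$ approximates $H_k$ as in (14), then $z_k^j\le\sqrt2\,\varphi_Q(U_k^j)$. The width $\omega_{\varphi_Q}(H_k)$ is at most $C\sqrt p$ by Cauchy–Schwarz. It is at most $C\sqrt{\log(2K)}$ by the Gaussian maximal inequality.

(b) The claim is trivial if $\bar x=0$. Otherwise apply Lemma A.1 with $y=D$ to $\varphi(v)=(\bar x^\top v)_+$, whose width is $r_k(\bar x)/\sqrt{2\pi}$. The Paley–Zygmund inequality for a uniformly drawn member gives the claim.

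(c) Take a net of the Euclidean ball of radius $\lambda^{-1/2}$, with mesh $\frac12(\lambda e^\Lambda)^{-1/2}$ and at most $e^{3p\Lambda}$ points. Every $u$ with $\|u\|_{H_k}\le1$ is within $H_k$-distance $1/2$ of a net point.

For each net point $u'$, apply (12) in dimension one to the process $(u'^\top W_k^j)_j$, with $\|u'\|_{H_k}^2$ in place of $H_k$. Take $A=4$ and $y'=5p\Lambda$, and let $F$ be the Euclidean distance to the cube $[-4\sqrt\Lambda,4\sqrt\Lambda]^m$. This function is convex and $1$-Lipschitz. Also $\mathsf P_AF(0)\le C$, since $m\le e^\Lambda$.

Let $\mathcal K$ be the sum of the cube and a Euclidean ball of radius $C\sqrt{p\Lambda}$. With probability at least $1-e^{-\Lambda}$, we get $(u'^\top W_k^j)_j\in\mathcal K$ for all $k$ and all net points with $\|u'\|_{H_k}\le2$.

The set $\mathcal K$ is the unit ball of a norm. Let $\Xi$ be the supremum of that norm of $(u^\top W_k^j)_j$ over $\|u\|_{H_k}\le1$. The net property gives $\Xi\le1+\Xi/2$. Hence all these vectors lie in $2\mathcal K$, which is the first claim. The second follows from $\|U_k^j\|_{H_k}=\sup_{\|u\|_{H_k}\le1}u^\top W_k^j$. ∎

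### B.3 Proof of Lemma A.3

Let $V_k\in[0,1]$ be adapted, with conditional means $\bar V_k$. Each of
$$\sum_kV_k\le2\sum_k\bar V_k+\Lambda,\qquad\sum_k\bar V_k\le2\sum_kV_k+2\Lambda\tag{16}$$
holds with probability at least $1-e^{-\Lambda}$. This follows from $\mathbb Ee^V\le e^{2\mathbb EV}$, $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$ and Markov's inequality.

Define
$$u_k=\operatorname{avg}\min\{1,\ w(x_k^j)r_k(x_k^j)^2\}.$$
This is the conditional mean of $\min\{1,w_{k+1}r_k(X_{k+1})^2\}$. The latter terms sum to at most $2\log\det(H_n/\lambda)\le2\gamma$, by the matrix determinant lemma and $\min\{1,a\}\le2\log(1+a)$. So (16) gives
$$\sum_{k<n}u_k\le C\gamma.\tag{17}$$

Work on the event of Lemma A.2, assume (H1) and (H2), and fix $k<n$. Let $Z^j=\sup_x|x^\top\Delta^j|/r(x)$. Then $Z^j\le\|\Delta^j\|_H$ and $Z^j\le\sigma z^j+\|\rho^j\|_H$. Hence $\operatorname{rms}Z^j\le C\sigma\sqrt\ell$.

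Call member $j$ *optimistic* if $\bar x^\top\Delta^j\ge0$. For small $c_0$, Lemma A.2(b), (H1) and Markov's inequality show that at least $qm$ members are optimistic. Call $j$ *settled* if $w(x^j)r(x^j)^2\le1$. At most $u_km$ members are unsettled. Put $\tilde r^j=r(x^j)\mathbf 1\{j\text{ settled}\}$, so that $\tilde r^j\le w_{\min}^{-1/2}$.

**Regret against the reference.** We compare with the arm of an optimistic member, in the manner of Agrawal and Goyal (2013). Suppose $u_k\le q/2$. Then at least $qm/2$ members $j'$ are both optimistic and settled. For such $j'$ and any settled $j$, greediness gives
$$\bar g(x^{j'})\le(x^{j'}-\bar x)^\top\Delta^{j'}\le Z^{j'}\tilde r^{j'},\qquad\bar g(x^j)-\bar g(x^{j'})\le(x^j-x^{j'})^\top\Delta^j.$$
Therefore
$$\bar g(x^j)\le Z^{j'}\tilde r^{j'}+Z^j\tilde r^{j'}+Z^j\tilde r^j.\tag{18}$$
By (H2), every settled member has $\bar g(x^j)\le\tau$, and so $w(x^j)\ge w_\tau$. It follows that
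$$\operatorname{rms}\tilde r^j\le\sqrt{u_k/w_\tau}.\tag{19}$$

Average (18) over the admissible $j'$ and over $j$, and apply Cauchy–Schwarz. Adding the unsettled members, we obtain
$$\operatorname{avg}\mathbf 1\{\bar g(x^j)>\tau\}\le\frac{2u_k}q,\qquad\operatorname{avg}\min\{\bar g(x^j),\tau\}\le C\sigma\sqrt{\frac{\ell u_k}{w_\tau}}+\frac{2\tau u_k}q.$$
Both inequalities are trivial when $u_k>q/2$. Sum them over $k$, using Cauchy–Schwarz and (17), and apply (16). This proves the first two conclusions.

**Width of the design.** Let $\varphi(v)=\sup_x(x^\top v)_+/(\bar g(x)+\alpha)$, and include the event of Lemma A.1 for this gauge, with $y=D$. By (17) and (4), some $k<n$ has $u_k\le C\gamma/n\le Cc_0\le q/2$. Fix this $k$ and put $\omega=\omega_\varphi(H_k)$.

For settled $j$ and every arm $x$, greediness gives
$$x^\top\Delta^j-\bar g(x)\le x^{j\top}\Delta^j-\bar g(x^j)\le Z^j\tilde r^j.$$
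So $\varphi(\Delta^j)\le1+Z^j\tilde r^j/\alpha$. By (19) and the definition of $\alpha$, we have $\operatorname{avg}Z^j\tilde r^j\le C\alpha$.

For settled members, use $\sigma\varphi(U^j)\le\varphi(\Delta^j)+3\omega\|\rho^j\|_H$, which follows from (G2). For unsettled members, use Cauchy–Schwarz and the upper bound of Lemma A.1. The lower bound of that lemma then gives
$$c\,\omega\le\operatorname{avg}\varphi(U^j)\le C/\sigma+3c_0\omega+C\omega\sqrt{u_k}.$$
For small $c_0$, this yields $\omega\le C/\sigma$. Finally, $\varphi_\alpha(v)\le\varphi(v)+\varphi(-v)$ and $H_n\succeq H_k$, so $\omega_{\varphi_\alpha}(H_n)\le2\omega$. ∎

### B.4 Proof of Lemma A.4

We replace the noise terms one at a time, as Gopalan (2027) does for sub-Gaussian noise. Let $R\ge0$ have tail $\mathbb P(R>z)=\min\{1,2e^{\Lambda-z\sqrt\Lambda}\}$. Conditionally on the past, $|\zeta_s|$ is stochastically dominated by $R$.

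Let $\zeta_s'$ be a conditionally independent copy of $\zeta_s$. Let $\varsigma$ be a uniform sign and $G_s$ a standard normal, with $R,\varsigma,G_s$ independent of each other and of the rest. For convex $F:\mathbb R\to[0,\infty)$, conditionally on the past,
$$\mathbb EF(\zeta_s)\le\mathbb EF(\zeta_s-\zeta_s')\le\mathbb EF(2\varsigma|\zeta_s|)\le\mathbb EF(2\varsigma R)\le\mathbb EF(\sqrt{2\pi}RG_s).$$
The third inequality holds because $F(z)+F(-z)$ is nondecreasing for $z\ge0$. The others follow from convexity, the last using $\mathbb E|G_s|=\sqrt{2/\pi}$.

Apply this for $s=n,\dots,1$, with independent copies $R_s$ of $R$. Then condition on the $R_s$ and use (G1). This gives
$$\mathbb E\varphi\Big(\sum_s\zeta_su_s\Big)^\Lambda\le\mathbb E\big(\sqrt{2\pi}\max_sR_s\big)^\Lambda\cdot\mathbb E\varphi(A^{-1/2}G)^\Lambda.$$
The variable $R$ has the law of $\sqrt\Lambda+(\log2+E)/\sqrt\Lambda$, with $E$ standard exponential. Since $n\le e^\Lambda$, the first factor is at most $(C\sqrt\Lambda)^\Lambda$. By (G3), the second is at most $(C\sqrt\Lambda\,\omega_\varphi(A))^\Lambda$. Markov's inequality finishes the proof. ∎

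### B.5 Proof of Lemma A.5

This is a self-concordance argument in the manner of Bach (2010). We use $|X_s^\top u|\le\|u\|_H/\sqrt{w_{\min}}$ throughout. Denote the left side of (5) by $\Phi(\Delta)$. It is the gradient of a strongly convex function and vanishes at $0$, so we may assume $v\ne0$.

Suppose $\|\Delta\|_H>2\|v\|_H$. Let $\Delta'$ be the positive multiple of $\Delta$ with $\|\Delta'\|_H=2\|v\|_H$. Then $M|X_s^\top\Delta'|\le1/8$. By (7) and the monotonicity of $\Phi$,
$$e^{-1/8}\|\Delta'\|_H^2\le\Delta'^\top\Phi(\Delta')\le\Delta'^\top\Phi(\Delta)=\Delta'^\top Hv\le\tfrac12\|\Delta'\|_H^2.$$
This contradiction proves the first claim.

It follows that $M|X_s^\top\Delta|\le1/8$. By Taylor's theorem and (7),
$$\Phi(\Delta)=H\Delta+\sum_sw_sq_sX_s,\qquad|q_s|\le M(X_s^\top\Delta)^2.$$
Thus $\rho=\Delta-v$ satisfies
$$\|\rho\|_H\le\Big(\sum_sw_sq_s^2\Big)^{1/2}\le M|\Delta|_4^2\le2M|v|_4^2+\frac{2M\|\rho\|_H^2}{\sqrt{w_{\min}}}.$$
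Since $\|\rho\|_H\le3\|v\|_H$, the last term is at most $\|\rho\|_H/2$. Rearranging gives the second claim. ∎

### B.6 Proof of Lemma A.6

Assume the claim for $i$, and put $a=(a_i+\alpha_i)/20$. Then $|\bar f_{i+1}-f^*|\le\frac3{40}g+a$. Evaluating at a maximizer of $f^*$ gives $\max\bar f_{i+1}\ge\max f^*-a$. At every arm,
$$\bar f_{i+1}\le\max f^*-g+\tfrac3{40}g+a\le\max f^*+a.$$
Hence $|\bar g_{i+1}-g|\le\frac3{40}g+2a$, which proves the claim for $i+1$. For the last statement, sum $T_{i+1}a_{i+1}\le\frac3{10}(T_ia_i+T_i\alpha_i)$ over $i$ and rearrange. ∎

## Appendix C. Proof of Regret Bound of Neural-SES

### C.1 Preliminary Analysis

Let $\Psi$ be the matrix with columns $\psi(x)$, $x\in\mathcal X$. We use the following consequence of Lemmas B.1, B.4 and B.5 of Zhou et al. (2020), applied with radius $R/\sqrt N$. It uses $f(x;\theta_0)=0$, and it extends from unit vectors to the unit ball by positive homogeneity in $x$.

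**Fact C.1.** Let $R\ge1$ and $0<\epsilon<1$. Suppose $N$ exceeds a fixed polynomial in $R,\epsilon^{-1},K,L,\log(1/\delta)$. With probability at least $1-\delta/2$ over $\theta_0$, we have $\|\Psi^\top\Psi-\mathbf H\|_F\le\epsilon$. On the same event, for every arm $x$ and every $\theta=\theta_0+v/\sqrt N$ with $\|v\|_2\le R$,
$$|f(x;\theta)-\psi(x)^\top v|\le\epsilon,\qquad\|\nabla_\theta f(x;\theta)/\sqrt N-\psi(x)\|_2\le\epsilon.$$

### C.2 Technical Lemmas

Our labels are not bounded by one, so we track their size in the training error. The following lemma is proved in Appendix D.

**Lemma C.2 (Training error).** Let $\bar y\ge1$ and $0<\iota<1$. Suppose $N$ and $J$ exceed a fixed polynomial in $T,K,L,\lambda,\lambda_0^{-1},\beta_{\mathbf H},\bar y,\iota^{-1},\log(1/\delta)$. With probability at least $1-\delta/2$ over $\theta_0$, the following hold.

- (a) $\frac12\mathbf H\preceq\Psi^\top\Psi\preceq\frac32\mathbf H$.
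- (b) Training on any set of at most $2T$ pairs with $|y_s|\le\bar y$ returns a parameter $\theta$ with $\max_x|f(x;\theta)-\psi(x)^\top\hat v|\le\iota$. Here $\hat v=H^{-1}\sum_sy_s\psi(X_s)$ and $H=\lambda I+\sum_s\psi(X_s)\psi(X_s)^\top$.

### C.3 Regret Analysis

*Proof of Theorem 5.6.* If $T\le n_1$, then $R(T)\le\sqrt{n_1T}\le2\sqrt{\gamma\Lambda T}$. So assume $T>n_1$. Every epoch that starts by round $T$ then has length at most $2T$, and we analyze it as if it ran to completion.

Condition on the event of Lemma C.2, with
$$\bar y=C\sigma\sqrt{\beta_{\mathbf H}\Lambda},\qquad\iota=c_0(2K\lambda/\lambda_0+2T)^{-1/2}.$$
Gaussian and sub-Gaussian tail bounds show that all training labels in an epoch have magnitude at most $\bar y$, with probability at least $1-e^{-\Lambda}$. The other events below fail with probability $Ce^{-\Lambda}$ per epoch. The total over all epochs is at most $\delta/2$.

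By Lemma C.2(a), the vectors $\psi(x)$ are linearly independent. Every function on the arms therefore equals $\psi(\cdot)^\top v$ for a unique $v$ in their span. For $h$, this vector $v^*$ has $\|v^*\|_2\le S$. For a function bounded by $\iota$, it satisfies
$$\|v\|_{H_k}^2\le\iota^2(2K\lambda/\lambda_0+2T)=c_0^2.\tag{20}$$

Use Section A.1 in this span, with arms $\psi(x)$, $p=K$, $w\equiv1$ and $\bar f=\bar h$, and with $\xi_0^j$ projected onto the span. We have
$$\log\det(H_n/\lambda)\le\log\det(I+3T\mathbf H/\lambda)\le\gamma.$$
Also $\gamma\le T$, $\ell\le\Lambda$ and $D\le\gamma\Lambda^3$. Thus (3) and (4) hold for large $C_0$.

**Members.** The network of member $j$ is trained on the labels $\sigma\xi_s^j-\sigma\psi(X_s)^\top\xi_0^j/\sqrt\lambda$. The corresponding ridge solution satisfies $\hat v+\sigma\xi_0^j/\sqrt\lambda=\sigma U_k^j$. By Lemma C.2(b) and (20), the member's score is
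$$\bar h(x)+\psi(x)^\top(\sigma U_k^j+\rho_k^j),\qquad\|\rho_k^j\|_{H_k}\le c_0.$$
Since $\sigma\ge1$, condition (H1) holds.

**References.** Take $\tau=3\sigma$ and $w_{\min}=w_\tau=1$, so that $\alpha_i=\sigma\sqrt{\ell\gamma/n_i}\le\sigma$. We verify by induction the hypothesis of Lemma A.6, with $f^*=h$, $i_0=1$ and $a_1=1$.

The recursion gives $a_i\le\sigma$. If the hypothesis holds before epoch $i$, then $\bar g_i\le\frac32+\sigma\le\tau$. So (H2) holds, and Lemma A.3 applies.

The next reference has error $\psi(x)^\top v$, where
$$v=H_n^{-1}\sum_s\eta_s\psi(X_s)-\lambda H_n^{-1}v^*+\rho,\qquad\|\rho\|_{H_n}\le c_0.$$
Condition on the epoch's private draws, which determine its arms, and apply Lemma A.4 with $\zeta_s=\eta_s/\nu$. Together with (G2) and Lemma A.3, this gives
$$\varphi_{\alpha_i}(v)\le C(\nu\Lambda+\sqrt\lambda S)\,\omega_{\varphi_{\alpha_i}}(H_n)\le C/C_1\le1/20.$$
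This closes the induction.

**Summation.** By Lemmas A.3 and A.6, the regret of epoch $i$ is at most $C(n_i\alpha_i+\sigma\gamma+n_ia_i)$. Since $\sigma\gamma\le n_i\alpha_i$, Lemma A.6 with $T_i=n_i$ gives
$$R(T)\le Cn_1+C\sigma\sum_i\sqrt{\ell\gamma n_i}\le C\sigma\sqrt{\gamma\Lambda T}.$$
The last step uses $n_1\le\sqrt{n_1T}$ and the geometric growth of $n_i$. ∎

## Appendix D. Proof of Technical Lemmas in Neural-SES

*Proof of Lemma C.2.* Apply Fact C.1 with $R=2\bar y\sqrt{2T}+1$ and $\epsilon\le\lambda_0/2$. This gives (a), and hence $\|\psi(x)\|_2\le\bar\psi:=\sqrt{3\beta_{\mathbf H}/2}$. Comparing the ridge objective at $\hat v$ and at $0$ gives $\|\hat v\|_2\le\bar y\sqrt{2T}$.

Write the gradient iterates as $\theta_0+v_l/\sqrt N$, and put $a=N\eta_{\rm gd}\le1/\|H\|$. As long as $\|v_l\|_2\le R$, Fact C.1 gives
$$v_{l+1}-\hat v=(I-aH)(v_l-\hat v)-aE_l,\qquad\|E_l\|_2\le\epsilon':=2T\epsilon(\bar\psi+1+\bar\psi R+\bar y).$$
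Choose $\epsilon$ so that $\epsilon+\bar\psi\epsilon'\le\iota/2$. In particular, $\epsilon'\le1$. Starting from $v_0=0$, induction gives
$$\|v_l-\hat v\|_2\le(1-a\lambda)^l\|\hat v\|_2+\epsilon'/\lambda,$$
which also keeps $\|v_l\|_2\le R$. After $J$ steps, the prediction error is at most $\iota/2+\bar\psi R(1-a\lambda)^J$. This is at most $\iota$ once $J\ge(a\lambda)^{-1}\log(2\bar\psi R/\iota)$. ∎
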